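# Exact Flatness of Nearest-Neighbour Gaussian Process Regression and the Number of Neighbours Needed to Learn Its Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest-neighbour Gaussian process regression ($GPnn$/$NNGP$) predicts from the $m$ nearest of $n$ noisy observations. Allison, Maciazek and Stephenson (2026) gave upper bounds on how strongly its risk depends on the hyperparameters. We treat Matérn fields of smoothness $0<\nu<1$ in dimension $d\ge2$ and find the exact order of the dependence on the lengthscale, for every schedule with $m\to\infty$ and $m=o(n)$. Their rate is attained at their neighbourhood size, and no schedule makes the landscape flatter than $n^{-3\nu/(\nu+d)}$. We then determine what this flatness costs in estimation. For a non-uniform random design, the maximiser of the $NNGP$ (Vecchia) likelihood is consistent for the microergodic parameter if and only if $m/m_n^*\to\infty$, where $m_n^*$ is explicit and grows polynomially. For the exponential kernel in the plane, $m_n^*=(n/\log^2n)^{1/5}$. Below this threshold, the estimator and the posterior converge to an endpoint of the parameter range, selected by the realised field.

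## 1. Introduction

Gaussian process regression becomes affordable on very large data sets when each prediction uses only nearby observations. This is the idea behind $GPnn$ (Allison et al., 2023) and the response $NNGP$ (Finley et al., 2019). Multiplying the local predictive densities along the sample gives the likelihood of Vecchia (1988), a standard tool for fitting the kernel.

Allison, Maciazek and Stephenson (2026), henceforth AMS, explain why these predictors tolerate poor hyperparameters: the risk landscape flattens as $n$ grows. Their bounds are one-sided. They also caution that a rough fit may not serve a user who cares about the hyperparameters themselves. Two questions follow.

- Exactly how flat is the landscape?
- How large must $m$ be before $n$ nearly flat predictive scores, added together, identify the kernel?

We answer both for Matérn smoothness $\nu<1$, the range in which AMS obtain optimal prediction rates.

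1. **Exact flatness.** We give matching upper and lower bounds for the lengthscale derivative of the mean squared error (Theorem 1). The rate of AMS cannot be improved at their schedule $m\asymp n^{2\nu/(2\nu+d)}$. It can be improved for smaller $m$, and the landscape is flattest at $m\asymp n^{\nu/(\nu+d)}$.

2. **A sharp threshold for learning the kernel.** With noise variance, kernel scale and lengthscale fitted jointly, we give a necessary and sufficient condition on $m$ for consistency (Theorem 2). Under a non-uniform design, polylogarithmically many neighbours never suffice, while $n^{1/5}$ always do.

3. **The limit below the threshold.** With too few neighbours, the estimate and the posterior move to the edge of the parameter set (Theorem 3 and Corollary 4).

One effect drives all three results. The local kriging weights sum to slightly less than one, and the correction factor $\Gamma$ of AMS removes the leading part of this deficit. The next part depends on the lengthscale and on the local spacing of the design, so it tilts the risk landscape. In the likelihood it is multiplied by the squared field, which does not average out over a bounded region.

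## 2. Prior Work

For Matérn kernels with $\nu<1$ and $d>12\nu$, AMS (Section 7.1) bound the expected absolute lengthscale derivative by a multiple of $(m/n)^{2\nu/d}+m^2(m/n)^{6\nu/d}$. They give no lower bound. We do not use their lemmas. Their perturbation argument assigns condition number one to the limiting Gram matrix, whose eigenvalue ratio in fact grows linearly in $m$, and the dependence on $m$ is our main concern.

On a bounded domain with $d\le3$, the Matérn variance and lengthscale cannot be estimated separately, but a *microergodic* combination of them can (Zhang, 2004). For inference from the exact likelihood with noise, see Tang, Zhang and Banerjee (2021), Li, Sun and Zhu (2022), and the preprint arXiv:2612.19977.

The closest positive results for Vecchia's likelihood concern noise-free data. Kang et al. (2024) show that polylogarithmic $m$ suffices for a class of boundary-conditioned fields. Zhang, Tang and Banerjee (2021) show, under an additional assumption, that any power $m=n^\epsilon$ suffices on the line. Theorem 2 shows that neither schedule suffices in general for noisy responses. That noise weakens nearest-neighbour approximations is a familiar observation (Katzfuss and Guinness, 2021), but we know of no earlier consistency threshold.

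Vecchia's estimating equations are unbiased (Stein, Chi and Welty, 2004). The bias found here is conditional on the field. Its closest precedent is in Bachoc and Lagnoux (2020), where a noise-free composite likelihood estimator on the line remains consistent but has a slow rate and a non-Gaussian limit. Our Lemma B.1 is a version of Stein's (1999) principle that low frequencies hardly affect local prediction errors.

## 3. Preliminaries

**Response model.** Fix $d\ge2$ and $0<\nu<1$, and put $a=2\nu/d\in(0,1)$. Let $\mathcal M_\nu$ be the Matérn correlation function, so that $\mathcal M_\nu(r)=1-c_\nu r^{2\nu}+O(r^2)$ with $c_\nu>0$. We assume the following throughout.

- **(AM.1)** The covariates $X_1,X_2,\dots$ are i.i.d. on a compact convex set $\Omega\subset\mathbb R^d$ with non-empty interior. Their density $\rho$ is continuous and strictly positive on $\Omega$.
- **(AM.2)** $Y_i=w(X_i)+\xi_i$. Here $w$ is a continuous centred Gaussian field with covariance $\sigma_f^2\mathcal M_\nu(|x-x'|/\ell)$, and the $\xi_i$ are i.i.d. $N(0,\sigma_\xi^2)$. Covariates, field and noise are independent.
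- **(AM.3)** $m=m_n\to\infty$ and $m/n\to0$.

**Hyperparameters.** We use the coordinates
$$\tau=\sigma_\xi^2,\qquad g=\sigma_f^2/\sigma_\xi^2,\qquad \eta=c_\nu g\,\ell^{-2\nu}.$$
The microergodic parameter is $\tau\eta$. We allow any $\tau>0$ and let $\theta=(g,\eta)$ range over a rectangle $S=[g_-,g_+]\times[\eta_-,\eta_+]\subset(0,\infty)^2$. The true value $\theta_0=(g_0,\eta_0)$ lies in its interior. By rescaling the responses we take $\tau_0=1$.

The kernel $K_\theta(x)=g\mathcal M_\nu(|x|/\ell)=g-\eta|x|^{2\nu}+O(|x|^2)$ has spectral density
$$f_\theta(\omega)=c_1\eta\,\big(c_2(\eta/g)^{1/\nu}+|\omega|^2\big)^{-\nu-d/2},\tag{1}$$
where $c_1,c_2>0$ depend only on $\nu$ and $d$.

**Predictive mean and variance.** Let $N_i$ consist of the $\min(m,i-1)$ nearest neighbours of $X_i$ among $X_1,\dots,X_{i-1}$. In matrix notation, put
$$\lambda_i=\big(\mathrm{Id}+K_\theta(N_i,N_i)\big)^{-1}K_\theta(N_i,X_i),\qquad \mu_i=\lambda_i^TY_{N_i},\qquad v_i=g-\lambda_i^TK_\theta(N_i,X_i).$$
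The predictive law of $Y_i$ is $N(\mu_i,\tau(1+v_i))$. With the factor $\Gamma=1+1/(mg)$ of AMS, the mean squared error and the risk are
$$MSE(\theta)=\mathbb E\big[(Y_{n+1}-\Gamma\mu_{n+1})^2\mid X_1,\dots,X_{n+1}\big],\qquad \mathcal R_n(\theta)=\mathbb E\,MSE(\theta)-1.$$

**Likelihood.** The response $NNGP$ likelihood is the product of the predictive densities of $Y_1,\dots,Y_n$. Since the covariates are i.i.d., this is Vecchia's likelihood in a random ordering (Guinness, 2018). Let $(\hat\tau,\hat g,\hat\eta)$ be any measurable maximiser.

**Scales.** Define
$$k_i=\min\{m,i^{a/(1+a)}\},\qquad t_i=(k_i/i)^a,\qquad u_i=k_it_i^2+t_i/k_i,$$
$$I_n=\sum_{i\le n}k_it_i^2,\qquad J_n=\sum_{i\le n}t_i/k_i.$$
One may read $k_i$ as the number of neighbours that the $i$th prediction effectively uses, and $t_i$ as the mean squared variation of the field among them.

For $U,U'$ independent and uniform on the centred ball of unit volume, put
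$$\kappa=\mathbb E|U-U'|^{2\nu}-\mathbb E|U|^{2\nu}.$$
Then $\kappa>0$, because the centred ball uniquely minimises $\int|x|^{2\nu}dx$ among its translates.

## 4. Exact Flatness of the Risk Landscape

The order of flatness is $u_n$, which has three regimes:
$$u_n\asymp\begin{cases}m^{-1}(m/n)^{2\nu/d},& m\le n^{\nu/(\nu+d)},\\ m\,(m/n)^{4\nu/d},& n^{\nu/(\nu+d)}\le m\le n^{2\nu/(2\nu+d)},\\ n^{-2\nu/(2\nu+d)},& m\ge n^{2\nu/(2\nu+d)}.\end{cases}$$
Derivatives in $\ell$ are taken with $\sigma_f^2$ and $\sigma_\xi^2$ fixed.

**Theorem 1 (Exact Flatness).**

1. *We have $\sup_{\theta\in S}\mathbb E|\partial_\ell MSE(\theta)|\asymp u_n$.*
2. *For each fixed $\eta\in(\eta_0,\eta_+]$ and all large $n$, $\ \mathcal R_n(g_0,\eta)-\mathcal R_n(\theta_0)\asymp u_n$.*
3. *If $m=o(n^{\nu/(\nu+d)})$, then for each $\eta\in[\eta_-,\eta_+]$,*
$$\frac{\mathcal R_n(g_0,\eta)-\mathcal R_n(\theta_0)}{u_n}\longrightarrow\frac{2\kappa(\eta-\eta_0)}{g_0}\int_\Omega\rho^{1-a}.$$

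**Proof Roadmap.** *Full proof:* Appendix D.

*Strategy.* Split the change in risk into the cost of moving the weights and the cost of changing their sum.

- Lemma C.1 bounds both costs from above.
- Lemma C.2 computes the sum of the weights to second order.
- Lemma C.3 bounds the movement of the weights from below. ∎

**Remark.** The smallest possible order of $u_n$ is $n^{-3\nu/(\nu+d)}$. For $d=2$, $\nu=1/2$ and the schedule of AMS, the exponent is exactly $1/3$. This case lies outside their derivative theorem, and their simulations gave $0.32$. Part 3 shows that with few neighbours the magnified landscape is a straight line, with no minimum at the truth.

## 5. The Number of Neighbours Needed to Learn the Kernel

Define
$$m_n^*=\begin{cases}n^{\nu/(\nu+d)},&\nu<d/4,\\ (n/\log^2n)^{1/5},&\nu=d/4,\\ n^{a(1-a)/(1+a(1-a))},&\nu>d/4.\end{cases}$$
In every case $m_n^*=o(n^{1/5})$.

**Theorem 2 (Consistency Threshold).** *We always have $\hat\tau\to1$ in probability. Moreover:*

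1. *If $m/m_n^*\to\infty$, then $\hat\eta\to\eta_0$ in probability.*
2. *If $\rho$ is not constant and $m=O(m_n^*)$, then $\lim_{\delta\downarrow0}\limsup_n\mathbb P(|\hat\eta-\eta_0|\le\delta)=0$.*

*These statements also hold along subsequences. Hence, for non-constant $\rho$, the estimate $\hat\tau\hat\eta$ of the microergodic parameter is consistent if and only if $m/m_n^*\to\infty$.*

To describe the failure, let $W=\int_\Omega w^2\rho$, let $\bar W$ be the point of $[g_-,g_+]$ nearest to $W$, and put
$$Z(g)=\frac{2\kappa}{g^2}\int_\Omega(w^2-g)\rho^{1-a},\qquad Z=Z(\bar W).$$
When $\bar W=W$, the variable $Z$ is a positive multiple of the covariance between $w(X)^2$ and $\rho(X)^{-a}$, for $X\sim\rho$ and $w$ held fixed.

**Theorem 3 (Limit Below the Threshold).** *Let $\rho$ be non-constant. Then $Z\ne0$ almost surely, and each sign has positive probability. If $m/m_n^*\to0$, then in probability*
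$$\hat g\to\bar W,\qquad \hat\eta\to\eta_+\mathbf 1\{Z>0\}+\eta_-\mathbf 1\{Z<0\}.$$

Thus the fitted value of $\eta$ records only whether the field happens to be large where the data are sparse.

**Corollary 4 (Bayesian $NNGP$).** *Give $\tau$ the prior $d\tau/\tau$, and give $\theta$ an independent prior with a positive continuous density on $S$. Under the condition of Theorem 2(1), the posterior of $\eta$ concentrates in probability at $\eta_0$. Under the conditions of Theorem 3, it concentrates at the endpoint given there.*

**Proof Roadmap.** *Full proofs:* Appendices E and F.

*Strategy.* Changing $\eta$ changes the negative log-likelihood by a non-negative term that is at most of order $I_n$, plus a linear term of order $J_n$ with random slope. The two scales cross at $m_n^*$.

- Lemmas B.2 and B.3 show that all other random terms average out.
- Propositions E.1 and E.2 give the expansion and the sizes of its terms.
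- Lemma F.1 identifies the limit of $\hat g$. ∎

## 6. Summary and Conclusions

The lengthscale rate of AMS is sharp at their schedule, and Theorem 1 gives the exact rate at all other growing schedules with $m=o(n)$. The term that limits flatness also prevents the likelihood from learning the kernel until $m$ is a specific power of $n$. This happens even though $I_n\to\infty$ for every such schedule.

The results are asymptotic. They assume zero mean, known $\nu<1$ and a random ordering. For a uniform design, $Z$ vanishes whenever $W\in[g_-,g_+]$, and we have not determined whether fewer neighbours suffice on that event.

## Appendix A. Notation and Elementary Estimates

Constants $c,C>0$ may change between lines and do not depend on $i,m,n$ or $\theta$. Put $i_*=m^{1+1/a}$. Call $i$ *early* if $i\le i_*$; then $k_it_i=1$. Call it *late* otherwise; then $k_i=m$ and $mt_i=(i_*/i)^a<1$. Put
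$$s_i=\sqrt{t_i}+1/k_i,\qquad T_n=I_n+J_n=\sum_{i\le n}u_i.$$
Then $s_i\le2k_i^{-1/2}$ and $k_it_is_i^2\le2u_i\le4t_i$.

We write $V_i=O_*(b_i)$ if each moment of $|V_i|/b_i$ is bounded uniformly in $i$, $m$ and the parameter. We write $V_i=o_*(b_i)$ if, in addition, $V_i/b_i\to0$ in probability as $m\to\infty$ and $i/m\to\infty$, with the parameter fixed. By Hölder's inequality, such bounds can be multiplied.

**Lemma A.1 (Scales).**

*(a) $I_n\ge c\min(n,i_*)^{1/(1+a)}$. For fixed $B$, $\sum_{i\le Bm}u_i=O(m^{1/(1+a)})=o(I_n)$. Hence terms that are $o_*(u_i)$ sum to $o_P(T_n)$.*

*(b) Along any subsequence, $I_n/J_n$ tends to zero, stays bounded or tends to infinity exactly when $m/m_n^*$ does.*

*(c) If $I_n=O(J_n)$, then $m=O(n^{1/5})$, $m^2t_n=O(1)$, $i_*=o(n)$ and $J_n\asymp nt_n/m$.*

*Proof.* Compare the sums with integrals. If $n\le i_*$, then $I_n\asymp n^{1/(1+a)}$ and $J_n\asymp n^{(1-a)/(1+a)}$. If $n>i_*$, then
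$$J_n\asymp(n/m)^{1-a}=\frac{nt_n}{m},\qquad I_n\asymp\begin{cases}m^{1+2a}n^{1-2a},&a<1/2,\\ m^2(1+\log(n/m^3)),&a=1/2,\\ m^{1/a},&a>1/2.\end{cases}$$
This gives (a) and (b). In (c) we must have $n>i_*$ eventually, and (b) bounds $m$. Since $k_it_i^2$ decreases in $i$, we have $nmt_n^2\le I_n\le Cnt_n/m$. So $m^2t_n=O(1)$ and $(i_*/n)^a=mt_n\to0$. ∎

**Neighbour distances.** Let $h_{i,k}$ be the distance from $X_i$ to its $k$th nearest predecessor, and let $h_i$ be its distance to the farthest point of $N_i$. A ball centred in $\Omega$ with radius $r\le\operatorname{diam}\Omega$ has probability $\asymp r^d$. Chernoff's bounds therefore give $h_{i,k}=O_*((k/i)^{1/d})$. They also show that
$$c(k/i)^{1/d}\le h_{i,k}\le C(k/i)^{1/d}\tag{2}$$
with probability tending to one as $k\to\infty$.

**Complex parameters.** Choose thin convex neighbourhoods in $\mathbb C$ of $[g_-,g_+]$ and $[\eta_-,\eta_+]$. On their product $\mathcal S$, formula (1) is holomorphic in $\theta$, and
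$$\operatorname{Re}f_\theta\asymp|f_\theta|\asymp(1+|\omega|^2)^{-\nu-d/2}.$$
There we also have $K_\theta(0)=g$, $\operatorname{Re}g\ge c$ and $|g-K_\theta(x)|\le C|x|^{2\nu}$.

We use the following *uniformity principle*. Suppose that random holomorphic functions $G_n$ satisfy $\sup_{\mathcal S}\mathbb E|G_n|\le C$. By Cauchy's formula, their suprema and Lipschitz constants on $S$ have bounded expectation. Let $\tilde G_n$ also have Lipschitz constant $O_P(1)$. If $G_n\le\tilde G_n+o_P(1)$ at each fixed $\theta\in S$, then a finite net shows that this holds uniformly on $S$. The same applies to lower bounds.

**Norms.** For finitely supported measures on $\Omega$, define the bilinear form $\langle A,B\rangle_\theta=\iint K_\theta(x-y)\,dA(x)\,dB(y)$ and the Sobolev norms
$$\|A\|^2=\int\frac{|\hat A(\omega)|^2\,d\omega}{(1+|\omega|^2)^{\nu+d/2}},\qquad \|A\|_-^2=\int\frac{|\hat A(\omega)|^2\,d\omega}{(1+|\omega|^2)^{\nu+d/2+1}}.$$
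On $\mathcal S$ we have $|\langle A,B\rangle_\theta|\le C\|A\|\|B\|$ and $\operatorname{Re}\langle A,\bar A\rangle_\theta\ge c\|A\|^2$. For $\theta,\tilde\theta\in S$, formula (1) gives
$$\big|\langle A,B\rangle_\theta/\eta-\langle A,B\rangle_{\tilde\theta}/\tilde\eta\big|\le C\|A\|_-\|B\|_-.\tag{3}$$

Write $A(\varphi)=\int\varphi\,dA$. If $A$ is supported within distance $h$ of a point, then
$$c|A(1)|\le\|A\|\le C\big(|A(1)|+h^\nu|A|_{TV}\big).\tag{4}$$
For the first inequality, test $A$ against a smooth cutoff equal to one on $\Omega$. For the second, use $\|\delta_x-\delta_y\|\le C|x-y|^\nu$.

We call $A$ a *contrast* if $A(1)=0$. We identify a vector $z$ indexed by $N_i$ with the measure $\sum_jz_j\delta_{X_j}$, and write $|z|$ for its Euclidean norm.

## Appendix B. Averaging Lemmas

**Lemma B.1 (Local contrasts).** *Fix $\theta\in S$. There is a bounded function $\varepsilon(h)$, tending to zero as $h\to0$, such that every real contrast $A$ supported within distance $h$ of $x$ satisfies*
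$$\|A\|_-+|\langle A,\delta_x\rangle_\theta|\le\varepsilon(h)\|A\|.$$
*If also the supports of $A$ and $B$ are at least $r>0$ apart, then $|\langle A,B\rangle_\theta|\le C_r\varepsilon(h)\|A\|\|B\|$.*

*Proof.* Translate $x$ to the origin. Take contrasts $A_j$ with $\|A_j\|=1$ and supports shrinking to $0$. Any weak limit point in $H^{-\nu-d/2}$ is supported at $0$, so its Fourier transform is a polynomial. Since $\nu<1$, finiteness of the norm forces that polynomial to be constant. The constant is zero because the masses are zero.

Thus $A_j\to0$ weakly. This gives $\langle A_j,\delta_0\rangle_\theta\to0$, and Rellich's compactness theorem gives $\|A_j\|_-\to0$. The first claim follows.

On $r\le|x|\le\operatorname{diam}\Omega$, the kernel agrees with a smooth compactly supported function. That function has a rapidly decreasing Fourier transform, so $|\langle A,B\rangle_\theta|\le C_r\|A\|_-\|B\|_-$. ∎

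**Lemma B.2 (Averaging over the field).** *Let $0\le b_i\le2$ be deterministic, with $\Sigma_n=\sum_{i\le n}b_i\to\infty$ and $\sum_{i\le Bm}b_i=o(\Sigma_n)$ for every fixed $B$. Let $A_i,B_i$ be real measures on $\{X_i\}\cup N_i$, determined by the covariates. Suppose that each $A_i$ is a contrast and $\|A_i\|\|B_i\|=O_*(b_i)$. Then*
$$\sum_{i\le n}\big[A_i(w)B_i(w)-\langle A_i,B_i\rangle_{\theta_0}\big]=o_P(\Sigma_n).$$

*Proof.* Given the covariates, the terms are centred, and terms $i$ and $j$ have covariance
$$\langle A_i,A_j\rangle_{\theta_0}\langle B_i,B_j\rangle_{\theta_0}+\langle A_i,B_j\rangle_{\theta_0}\langle B_i,A_j\rangle_{\theta_0}=O_*(b_ib_j).$$
On the event $\{|X_i-X_j|\ge3r,\ h_i\le r,\ h_j\le r\}$, Lemma B.1 supplies an extra factor $C_r\varepsilon(h_i)$. For $i\ne j$, the complement has probability at most $Cr^d+o(1)$ as $\min(i,j)/m\to\infty$. The diagonal terms contribute $O(\Sigma_n)$.

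By Cauchy–Schwarz, the second moment of the sum is therefore at most $(Cr^{d/2}+o(1))\Sigma_n^2$. Let $r\to0$. ∎

**Lemma B.3 (Averaging over the noise).** *Let $V_i=O_*(b_i)$ depend only on the covariates $X$, on $w$ and on $\xi_{N_i}$. For every $p\in(0,1)$,*
$$\mathbb E\operatorname{Var}\Big(\sum_iV_i\,\Big|\,X,w\Big)\le C\sum_ib_i^2+C_p\Big(\sum_ib_i\Big)\sum_ib_i\min(1,m/i)^p.\tag{5}$$
*If $b_i=t_i$, the left side is $o(T_n^2)$.*

*Proof.* Terms $i<j$ are conditionally independent unless $|X_i-X_j|\le h_i+h_j$. For $i>m$, take $p<p'<1$ and $r=(m/i)^{p'/d}$. That event has probability at most
$$\mathbb P(|X_i-X_j|\le r)+\mathbb P(h_i+h_j>r)\le C_{p'}(m/i)^{p'},$$
by Markov's inequality with a high moment. Hölder's inequality gives (5).

For $b_i=t_i$, apply (5) separately to the early and late indices, with $p>\max\{a,1/(1+a)\}$. The diagonal sums are at most $J_n$. The remaining early contribution is $O(I_nm^{1/(1+a)})=o(I_n^2)$.

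If late indices exist, then $I_n\ge cm^{1/a}$, and
$$\sum_{\rm late}t_i\le mJ_n,\qquad\sum_{i>i_*}(m/i)^{a+p}\le Cm^{(1-p)/a}.$$
Since $1+(1-p)/a<1/a$, the product of these sums is $o(I_nJ_n)$. ∎

## Appendix C. Bounds for the Kriging Weights

Define the error measure $\alpha_i=\delta_{X_i}-\lambda_i$ and its mass $\beta_i=1-\mathbf 1^T\lambda_i$. The definitions of $\lambda_i$ and $v_i$ say that
$$\langle\alpha_i,z\rangle_\theta=\lambda_i^Tz\quad\text{for every $z$ on $N_i$},\qquad v_i=\langle\alpha_i,\delta_{X_i}\rangle_\theta.\tag{6}$$

We compare these quantities with reference values that do not depend on $\eta$. For late $i$, we use those of the constant kernel $g$:
$$\beta^0=\frac1{1+mg},\qquad v^0=g\beta^0,\qquad\lambda^0=v^0\mathbf 1,\qquad\alpha^0=\delta_{X_i}-\lambda^0.$$
For early $i$, we set all four reference values to zero. We drop the index $i$ when convenient.

**Lemma C.1 (Upper bounds).** *On $\mathcal S$, the quantities above are holomorphic and $\operatorname{Re}v_i\ge0$. The following bounds hold, even after taking suprema over $\mathcal S$:*
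$$|\lambda|^2+|v|=O_*(1/k_i),\qquad\|\alpha\|=O_*(s_i),$$
$$|\lambda-\lambda^0|=O_*(\sqrt{k_i}\,t_i),\qquad v-v^0=O_*(t_i),\qquad\|\alpha-\alpha^0\|=O_*(k_it_is_i),$$
$$\lambda^T\lambda-(\lambda^0)^T\lambda^0=O_*(u_i).$$
*The first line also holds for the reference values. For late $i$, $\beta-\beta^0=O_*(t_i)$.*

*Proof.* The Hermitian part of $\mathrm{Id}+K_\theta(N_i,N_i)$ is at least $\mathrm{Id}$. So this matrix is invertible, and its inverse has operator norm at most one.

By (6), $v=\langle\alpha,\delta_{X_i}-z\rangle_\theta+\lambda^Tz$ for every $z$. Taking $z=\bar\lambda$ gives
$$\operatorname{Re}v\ge c(\|\alpha\|^2+|\lambda|^2).$$
Let $z_k$ put weight $1/k$ on each of the $k$ nearest predecessors. Taking $z=z_k$ and using (4) gives
$$|v|\le C(\|\alpha\|^2+|\lambda|^2)^{1/2}(h_{i,k}^{2\nu}+1/k)^{1/2}.$$
With $k=\lfloor k_i\rfloor$, these show that $|v|+\|\alpha\|^2+|\lambda|^2=O_*(1/k_i)$; the case $i=1$ is trivial. This proves every claim for early $i$.

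For late $i$, put $G=g\mathbf 1\mathbf 1^T-K_\theta(N_i,N_i)$ and $\gamma=g\mathbf 1-K_\theta(N_i,X_i)$. Their entries are at most $Ch_i^{2\nu}=O_*(t_i)$ in modulus. Subtracting the equations for $\lambda$ and $\lambda^0$ gives
$$\big(\mathrm{Id}+K_\theta(N_i,N_i)\big)(\lambda-\lambda^0)=G\lambda^0-\gamma.$$
Hence $|\lambda-\lambda^0|=O_*(\sqrt m\,t_i)$. The same equation can be written $(\mathrm{Id}+g\mathbf 1\mathbf 1^T)(\lambda-\lambda^0)=G\lambda-\gamma$. Multiplying by $\mathbf 1^T$ gives
$$\beta^0-\beta=\beta^0\,\mathbf 1^T(G\lambda-\gamma).\tag{7}$$
This is $O_*(t_i)$, because $|\lambda|_{TV}\le\sqrt m|\lambda|=O_*(1)$.

The bounds on $\alpha^0$, $\alpha-\alpha^0$ and $\alpha$ now follow from (4). The remaining bounds follow from
$$v-v^0=g(\beta-\beta^0)+\lambda^T\gamma,$$
$$\lambda^T\lambda-(\lambda^0)^T\lambda^0=2v^0(\beta^0-\beta)+(\lambda-\lambda^0)^T(\lambda-\lambda^0).\qquad∎$$

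**Lemma C.2 (The sum of the weights).** *Fix $\theta\in S$.*

*(a) $|\beta_i|+\|\alpha_i\|_-=O_*(1/k_i)+o_*(s_i)$.*

*(b) As $m\to\infty$ and $i/i_*\to\infty$, in every $L^p$ with $p<\infty$,*
$$\frac{\beta^0-\beta_i}{t_i}-\frac{\kappa\eta}{g}\rho(X_i)^{-a}\to0.$$

*Proof.* (a) Write $\alpha=\beta\delta_{X_i}+A$. Then $A$ is a contrast, and $\|A\|\le C\|\alpha\|$ by (4). By (6), $g\beta=v-\langle A,\delta_{X_i}\rangle_\theta$. Apply Lemmas B.1 and C.1.

(b) Replacing $\lambda$ by $\lambda^0$ in (7) costs $O_*(mt_i^2)$, and $mt_i\to0$. Expanding the kernel then gives
$$\beta^0-\beta=\frac\eta g\Big(\frac1{m^2}\sum_{j,l\in N_i}|X_j-X_l|^{2\nu}-\frac1m\sum_{j\in N_i}|X_j-X_i|^{2\nu}\Big)+o_P(t_i).$$
Given $X_i$ and $h_{i,m+1}$, the unordered neighbours are i.i.d. from $\rho$ restricted to the ball of that radius about $X_i$. With probability tending to one this ball lies in $\Omega$. Its volume is $(1+o_P(1))m/(i\rho(X_i))$, and the oscillation of $\rho$ on it tends to zero in probability.

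By the weak law of large numbers, the bracket equals $t_i\rho(X_i)^{-a}(\kappa+o_P(1))$. The moment bounds of Lemma C.1 upgrade this to convergence in $L^p$. ∎

From now on, a prime denotes evaluation at $\theta'=(g,\eta_0)$. For $\theta\in S$, put
$$\Delta_i=|\lambda-\lambda'|^2+\langle\alpha-\alpha',\alpha-\alpha'\rangle_{\theta'}.$$
Lemma C.1 and Cauchy's estimate in $\eta$ give
$$\sup_{\theta\in S,\ \eta\ne\eta_0}\Delta_i/(\eta-\eta_0)^2=O_*(k_it_i^2).\tag{8}$$

**Lemma C.3 (Lower bound).** *There is $c>0$ such that, for each fixed $\theta\in S$,*
$$\mathbb P\big(\Delta_i\ge c(\eta-\eta_0)^2k_it_i^2\big)\to1$$
*as $m\to\infty$, $i/m\to\infty$ and $k_i^2t_i\to\infty$.*

*Proof.* Assume $\eta\neq\eta_0$. We work on the event that (2) holds for the three values of $k$ used below, whose probability tends to one. With $k=\lfloor k_i\rfloor$, the proof of Lemma C.1 gives $|\lambda|^2\le C_0/k_i$ and $\|\alpha\|^2\le Ct_i$. The constants are deterministic, and we take $C_0\ge1$.

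*Step 1: the error measure is not small.* Take $k=\lfloor k_i/(4C_0)\rfloor$ and $r=h_{i,k}$. Fix a smooth function $0\le\chi\le1$ supported in the unit ball with $\chi(0)=1$, and put $\varphi(x)=\chi((x-X_i)/r)$. Then $|\lambda(\varphi)|\le\sqrt k|\lambda|\le1/2$. Hence
$$1/2\le\alpha(\varphi)\le C\|\alpha\|\,\|\varphi\|_{H^{\nu+d/2}}\le C\|\alpha\|r^{-\nu}.$$
By (2), $\langle\alpha,\alpha\rangle_\theta\ge c_0t_i$ for a constant $c_0>0$.

*Step 2: a test vector.* Now take $k=\lfloor bk_i\rfloor$ and $A=\delta_{X_i}-z_k$. Choose the constant $b\in(0,1)$ so small that $\langle A,A\rangle_\theta\le Cb^at_i\le c_0t_i/4$. Put $z=z_k-\lambda$, which as a measure equals $\alpha-A$. By (6) and Cauchy–Schwarz,
$$\lambda^Tz=\langle\alpha,\alpha-A\rangle_\theta\ge c_0t_i/2.$$
Also $|z|\le Ck_i^{-1/2}$ and $\|z\|\le C\sqrt{t_i}\le Ck_i^{-1/2}$.

*Step 3: comparing the two parameters.* Applying (6) at $\theta$ and at $\theta'$ gives
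$$\Big(\frac1\eta-\frac1{\eta_0}\Big)\lambda^Tz=\Big[\frac{\langle\alpha,z\rangle_\theta}{\eta}-\frac{\langle\alpha,z\rangle_{\theta'}}{\eta_0}\Big]+\frac{\langle\alpha-\alpha',z\rangle_{\theta'}-(\lambda-\lambda')^Tz}{\eta_0}.$$
The bracket is $o_P(t_i)$ by (3) and Lemma C.2(a), since $1/k_i=o(\sqrt{t_i})$. The last term is at most $C\sqrt{\Delta_i/k_i}$ in absolute value. The left side is at least $c|\eta-\eta_0|t_i$ in absolute value, which proves the lemma. ∎

## Appendix D. Proof of Theorem 1

Take $i=n+1$, and note that $u_{n+1}\sim u_n$. With $\tilde\alpha=\Gamma\alpha-(\Gamma-1)\delta_{X_i}$,
$$MSE(\theta)=1+\Gamma^2\lambda^T\lambda+\langle\tilde\alpha,\tilde\alpha\rangle_{\theta_0}.$$
Replace $\lambda$ and $\alpha$ by their reference values. The result does not depend on $\eta$. Since $|\Gamma-1|\le Cs_i$, Lemma C.1 shows that the replacement changes the expression by $O_*(u_i)$ on $\mathcal S$. Cauchy's estimate gives $\mathbb E\sup_S|\partial_\eta MSE|\le Cu_n$. As $\partial_\ell=-(2\nu\eta/\ell)\partial_\eta$, this proves the upper bounds in parts 1 and 2.

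Now let $g=g_0$, so that $\theta'=\theta_0$. Given the covariates, $\mu'$ is the orthogonal projection of $w(X_i)$ onto the span of $Y_{N_i}$. Writing $\Gamma\mu-\mu'=\Gamma(\mu-\mu')+(\Gamma-1)\mu'$, we obtain
$$MSE(\theta)-MSE(\theta_0)=\Gamma^2\Delta_i+\frac{2\Gamma}{mg_0}\langle\alpha'-\alpha,\delta_{X_i}\rangle_{\theta_0}.\tag{9}$$
By passing to subsequences, it suffices to treat two cases.

*Case $k_i^2t_i\to\infty$.* Here $u_i\sim k_it_i^2$. The last term of (9) is $O_*(t_is_i)$, and $t_is_i=o(u_i)$. Lemma C.3 gives $\mathbb E\Delta_i\ge c(\eta-\eta_0)^2u_i$ for large $n$.

*Case $k_i^2t_i=O(1)$.* Here $i$ is late, $mt_i\to0$, $u_i\asymp t_i/m$ and $\|\alpha'-\alpha\|=O_*(t_i)$. By Lemma B.1, the inner product in (9) equals $g_0(\beta'-\beta)+o_*(t_i)$. By Lemma C.2(b), the last term of (9) therefore has expectation
$$\frac{t_i}{m}\Big(\frac{2\kappa(\eta-\eta_0)}{g_0}\int_\Omega\rho^{1-a}+o(1)\Big).$$

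Since $\Delta_i\ge0$, the lower bound in part 2 holds in both cases. Integrating the derivative over $[\eta_0,\eta_+]$ gives the lower bound in part 1.

In part 3 we have $m^2t_i\to0$. Then $u_i\sim t_i/m$, and $\mathbb E\Delta_i=o(u_i)$ by (8). The second case gives the stated limit. ∎

## Appendix E. Expansion of the Likelihood

Put $\pi_i=1/(1+v_i)$ and $e_i=\alpha_i(w)-\lambda_i^T\xi_{N_i}$, so that $Y_i-\mu_i=\xi_i+e_i$. Define
$$L(\theta)=\sum_{i\le n}\log(1+v_i),\qquad Q(\theta)=\sum_{i\le n}\pi_i(\xi_i+e_i)^2,\qquad M=L+Q.$$
A superscript $0$ denotes the same expression formed from the reference values. Also define
$$\mathcal I_n(\theta)=\sum_{i\le n}\Delta_i,\qquad\mathcal J_n(\theta)=\sum_{i\le n}(\beta_i^2-\beta_i'^2)\big(w(X_i)^2-g\big).$$

**Proposition E.1 (Expansion).** *We have $\sup_{\mathcal S}\mathbb E|M-M^0|\le CT_n$. For each fixed $\theta\in S$,*
$$M(\theta)-M(\theta')=\mathcal I_n(\theta)+\mathcal J_n(\theta)+o_P(T_n).$$

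*Proof. Step 1: the noise.* The $i$th term of $M-M^0$ is
$$\Big[\log(1+v)-\log(1+v^0)+\pi-\pi^0\Big]+\Big[(\pi-\pi^0)(\xi_i^2-1)+2\xi_i(\pi e-\pi^0e^0)\Big]+\Big[\pi e^2-\pi^0(e^0)^2\Big].$$
By Lemma C.1, $e$ and $e^0$ are $O_*(k_i^{-1/2})$, and $e-e^0=O_*(\sqrt{k_i}\,t_i)$.

Given $X$ and $w$, the second brackets are martingale differences of size $O_*(\sqrt{k_i}\,t_i)$. Their sum has $L^2$ norm $O(\sqrt{I_n})=o(T_n)$. The third brackets are $O_*(t_i)$. By Lemma B.3, replacing them by their conditional means costs $o(T_n)$ in $L^2$.

Put $q=\lambda^T\lambda+\alpha(w)^2$. What remains of the $i$th term is
$$\Big[\log(1+v)-\log(1+v^0)-\frac{v-v^0}{1+v}\Big]+(\pi-\pi^0)(q^0-v^0)+\pi(q-q^0).$$
The bracket is $O_*(t_i^2)$ by Taylor's theorem. Next, $q^0-v^0$ vanishes for early $i$, and for late $i$ it equals $\alpha^0(w)^2-g(\beta^0)^2=O_*(s_i^2)$. Finally, Lemma C.1 gives $q-q^0=O_*(u_i)$ and $\pi-1=O_*(1/k_i)$.

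The remaining term is thus $q-q^0+O_*(u_i/k_i)$. All these estimates are uniform on $\mathcal S$, which proves the first claim. They also give
$$M(\theta)-M(\theta')=\sum_{i\le n}(q_i-q_i')+o_P(T_n).$$

*Step 2: the field.* Write $\alpha(w)^2-\alpha'(w)^2=A(w)B(w)$, with $A=\alpha-\alpha'$ and $B=\alpha+\alpha'$. Then $\|A\|\|B\|=O_*(u_i)$. Split each of $A$ and $B$ into a multiple of $\delta_{X_i}$ and a contrast. By (4), this increases norms by at most a constant factor.

The product of the two point masses is $(\beta^2-\beta'^2)w(X_i)^2$, whose mean under $\theta'$ is $(\beta^2-\beta'^2)g$. Each of the other three products contains a contrast. By Lemma B.2, we may replace them by their conditional means under $\theta_0$, at total cost $o_P(T_n)$. Since $\theta_0$ and $\theta'$ have the same second coordinate, (3) and Lemma B.1 allow a further replacement by their means under $\theta'$. Therefore
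$$\sum_i(q_i-q_i')=\sum_i\big[|\lambda|^2+\langle\alpha,\alpha\rangle_{\theta'}-|\lambda'|^2-\langle\alpha',\alpha'\rangle_{\theta'}\big]+\mathcal J_n(\theta)+o_P(T_n).$$
By (6) at $\theta'$ with $z=\lambda-\lambda'$, the bracket equals $\Delta_i$. ∎

**Proposition E.2 (Sizes of the two terms).**

*(a) There is $\Xi_n\ge1$ with $\Xi_n=O_P(1)$ such that $0\le\mathcal I_n(\theta)\le\Xi_n(\eta-\eta_0)^2I_n$ on $S$.*

*(b) If $J_n=o(I_n)$, then for fixed $\theta$, $\ \mathcal I_n/I_n\ge c(\eta-\eta_0)^2-o_P(1)$ and $\mathcal J_n=o_P(I_n)$.*

*(c) If $I_n=O(J_n)$, then for fixed $\theta$, $\ \mathcal J_n/J_n\to-(\eta-\eta_0)Z(g)$ in probability.*

*Proof.* Part (a) follows by summing (8).

By Lemma C.2(a), the early terms of $\mathcal J_n$ are $o_*(u_i)$. By Lemma C.1, the late terms are $O_*(t_i/m)$. This proves the second claim in (b).

For fixed $B$, the indices with $k_i^2t_i\le B$ contribute at most $BJ_n$ to $I_n$, and those with $i\le Bm$ contribute $o(I_n)$. So in (b), the sum of $k_it_i^2$ over the indices where the inequality of Lemma C.3 fails has expectation $o(I_n)$. Markov's inequality gives the first claim.

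In (c), the early terms sum to $o_P(J_n)$. So do the late terms with $i\le Bi_*$, since $i_*=o(n)$. As $i/i_*\to\infty$, Lemma C.2(b) gives
$$\beta_i^2-\beta_i'^2=-\frac{t_i}{m}\Big(\frac{2\kappa(\eta-\eta_0)}{g^2}\rho(X_i)^{-a}+o_{L^2}(1)\Big).$$
The late weights $t_i/(mJ_n)$ sum to $1+o(1)$, and their maximum tends to zero. Given $w$, the variables $\rho(X_i)^{-a}(w(X_i)^2-g)$ are bounded and i.i.d., with mean $\int(w^2-g)\rho^{1-a}$. Chebyshev's inequality completes the proof. ∎

## Appendix F. Proofs of Theorems 2 and 3 and Corollary 4

**Eliminating the noise variance.** For fixed $\theta$, the likelihood is maximised at $\tau=Q(\theta)/n$. Thus $(\hat g,\hat\eta)$ minimises
$$F=L+n\log(Q/n)=M-n-n\psi(Q/n),\qquad\psi(x)=x-1-\log x.$$
We have
$$Q-n=\sum_i(\xi_i^2-1)+2\sum_i\pi_i\xi_ie_i+\sum_i\big[(\pi_i-1)\xi_i^2+\pi_ie_i^2\big].$$
The first two sums have $L^2$ norm $O(\sqrt n)$. The third has $L^1$ norm $O(\sum1/k_i)=O(n/k_n)$. Since $k_n\le\sqrt n$, the uniformity principle gives
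$$r_n:=\sup_S|Q/n-1|=O_P(1/k_n).$$
In particular, $\hat\tau\to1$ in probability.

Next, $Q-Q^0=(M-M^0)-(L-L^0)$ and $T_n\le2\sum t_i\le2k_nJ_n$. Hence $\sup_S|Q-Q^0|=O_P(k_nJ_n)$. Since $|\psi'(x)|\le2|x-1|$ for $x\ge1/2$, it follows that, uniformly on $S$,
$$F(\theta)-F(\theta')=M(\theta)-M(\theta')+O_P(k_nr_nJ_n).\tag{10}$$

**Proof of Theorem 2(1).** By Lemma A.1, $J_n=o(I_n)$. Propositions E.1 and E.2(b), the uniformity principle and (10) give, uniformly on $S$,
$$c(\eta-\eta_0)^2-o_P(1)\le\frac{F(\theta)-F(\theta')}{I_n}\le O_P(1)|\eta-\eta_0|+o_P(1).\tag{11}$$
The middle expression is at most zero at $(\hat g,\hat\eta)$. Hence $\hat\eta\to\eta_0$. ∎

**Lemma F.1 (The kernel scale).** *If $I_n=O(J_n)$, then $r_n=o_P(1/m)$. There is a random variable $F_n^*$, not depending on $\theta$, such that uniformly on $S$,*
$$\frac{m^2}{n}\big(F(\theta)-F_n^*\big)=\frac W{g^2}-\frac2g+o_P(1).\tag{12}$$
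*Consequently $\hat g\to\bar W$ in probability.*

*Proof.* We use Lemma A.1(c) throughout. Bars denote averages over $N_i$, and $w_i=w(X_i)$. In this proof $v^0$ and $\beta^0$ take their late values. For late $i$, the reference residual is $Y_i-\bar Y_i+\beta^0\bar Y_i$. Hence
$$(1+v^0)Q^0=(1+v^0)S_0+S_1+2\beta^0S_2+(\beta^0)^2S_3,$$
where
$$S_0=\sum_{\rm early}\xi_i^2,\quad S_1=\sum_{\rm late}(Y_i-\bar Y_i)^2,\quad S_2=\sum_{\rm late}(Y_i-\bar Y_i)\bar Y_i,\quad S_3=\sum_{\rm late}\bar Y_i^2.$$
We have $w_i-\bar w_i=O_*(\sqrt{t_i})$ and $\bar\xi_i=O_*(m^{-1/2})$. Over the late indices, $\sum\sqrt{t_i}=O(n/m)$ and $\sum t_i=O(n/m^2)$. The following estimates also hold for sums over late indices.

- The sums $\sum(\xi_i^2-1)$, $\sum\xi_iw_i$ and $\sum\xi_i\bar Y_i$ are $O_P(\sqrt n)=o_P(n/m)$, as sums of martingale differences.
- The sums $\sum(\bar\xi_i^2-1/m)$ and $\sum\bar\xi_i(w_i-2\bar w_i)$ are $o_P(n/m)$. This follows from (5) with $b_i=m^{-1/2}$ and $p=1/2$, since $m^3=o(n)$.
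- The sum $\sum(w_i-\bar w_i)\bar w_i$ is $o_P(n/m)$. Indeed, Lemma B.2 applies with $b_i=\sqrt{t_i}$, and the conditional means are $o_*(\sqrt{t_i})$ by Lemma B.1.

Expanding the products now gives
$$U_n:=\frac{(1+1/m)S_0+S_1}{n}=1+\frac{1+o_P(1)}m,\qquad \frac{S_2}n=-\frac{1+o_P(1)}m,\qquad\frac{S_3}n=W+o_P(1).$$
Also $S_0=o_P(n)$, $v^0=1/m+O(m^{-2})$ and $\beta^0=1/(mg)+O(m^{-2})$. Therefore, uniformly in $g$,
$$(1+v^0)\frac{Q^0}n=U_n+\frac1{m^2}\Big(\frac W{g^2}-\frac2g+o_P(1)\Big).\tag{13}$$
In particular $Q^0/n=1+o_P(1/m)$. Since $\sup_S|Q-Q^0|/n=O_P(t_n)=O_P(m^{-2})$, we obtain $r_n=o_P(1/m)$.

It follows that, uniformly on $S$,
$$F-F^0=M-M^0-n\big[\psi(Q/n)-\psi(Q^0/n)\big]=O_P(J_n)=o_P(n/m^2).$$
Moreover,
$$F^0=n\log\big[(1+v^0)Q^0/n\big]-\lfloor i_*\rfloor\log(1+v^0).$$
The last term varies with $g$ by $O(i_*/m^2)=o(n/m^2)$, so (13) gives (12). The limit in (12) equals $W(1/g-1/W)^2-1/W$, whose unique minimiser on $[g_-,g_+]$ is $\bar W$. ∎

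**The sign of $Z$.** Let $f$ be continuous on $\Omega$ and not identically zero. We claim that $\int w^2f$ has no atoms. Smooth functions lie in the Cameron–Martin space of $w$, so we can choose a smooth $\varphi$ of unit Cameron–Martin norm with $\int\varphi^2f\ne0$. Write $w=\zeta\varphi+w^\perp$, with $\zeta$ standard normal and independent of $w^\perp$. Given $w^\perp$, the integral is a non-constant polynomial in $\zeta$, which proves the claim.

Take $f=\rho^{1-a}-\rho\int\rho^{1-a}$, which is not identically zero when $\rho$ is non-constant. On $\{\bar W=W\}$, the variable $Z$ has the sign of $\int w^2f$. On $\{\bar W=g_\pm\}$, it vanishes only if $\int w^2\rho^{1-a}=g_\pm\int\rho^{1-a}$. Hence $Z\ne0$ almost surely.

Since $\int f=0$, the function $f$ takes both signs. For either sign, there is a smooth $\varphi$ with $\int\varphi^2\rho=g_0$ and $\int\varphi^2f$ of that sign. The field lies in any uniform neighbourhood of $\varphi$ with positive probability. So both signs of $Z$ have positive probability.

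**Proof of Theorem 2(2) and Theorem 3.** In both cases $I_n=O(J_n)$. By Lemma F.1, the error term in (10) is $o_P(J_n)$. Propositions E.1 and E.2(a,c) and the uniformity principle then give, uniformly on $S$,
$$-o_P(1)\le\frac{F(\theta)-F(\theta')}{J_n}+(\eta-\eta_0)Z(g)\le\frac{\Xi_nI_n}{J_n}(\eta-\eta_0)^2+o_P(1).\tag{14}$$
Also $Z(\hat g)\to Z\ne0$, and $\hat\eta$ minimises $F(\hat g,\cdot)$.

If $m/m_n^*\to0$, then $I_n/J_n\to0$. The rescaled criterion at $g=\hat g$ then converges uniformly to $-(\eta-\eta_0)Z$. This function is minimised only at $\eta_+$ if $Z>0$, and only at $\eta_-$ if $Z<0$. Theorem 3 follows.

In general, put $B_n=\Xi_nI_n/J_n=O_P(1)$ and
$$x_n=\min\{\eta_+-\eta_0,\ \eta_0-\eta_-,\ |Z|/(2B_n)\}.$$
Comparing $\hat\eta$ with $\eta_0+x_n\operatorname{sign}Z$ in (14) gives
$$-|\hat\eta-\eta_0||Z|\le B_nx_n^2-x_n|Z|+o_P(1)\le-x_n|Z|/2+o_P(1).$$
Thus $|\hat\eta-\eta_0|\ge x_n/2-o_P(1)$, and $1/x_n=O_P(1)$. This proves Theorem 2(2).

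All the arguments apply along subsequences. If $m/m_n^*$ does not tend to infinity, it is bounded along some subsequence, which gives the final assertion of Theorem 2. ∎

**Proof of Corollary 4.** After integrating out $\tau$, the posterior density of $\theta$ is proportional to the prior density times $e^{-F/2}$.

Above the threshold, (11) and $I_n\to\infty$ show that the conditional posterior of $\eta$ given $g$ concentrates at $\eta_0$, uniformly in $g$.

Below the threshold, (12) and $n/m^2\to\infty$ show that the posterior of $g$ concentrates at $\bar W$. Near $\bar W$, the function $Z(g)$ has the sign of $Z$ and is bounded away from zero. Then (14) and $J_n\to\infty$ show that the conditional posterior of $\eta$ concentrates at the stated endpoint, uniformly over those $g$. ∎
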